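# Minimax Limits of Option Price Estimates Based on Superhedging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the CALL function can be estimated from superhedging prices alone. Strikes are equally spaced, errors are i.i.d. with a known law, and the CALL function is decreasing and strongly convex with Hölder smoothness $s>2$. The target is its value, or one of its first two derivatives, at an interior strike. Consistent estimation is possible if and only if the sample minimum of the errors is stable in the sense of Gnedenko. For stable log-concave errors we find the minimax mean squared error up to constants. With Gaussian errors and $s=3$ it has order $(\log n)^{-15/14}$ for the price, although the $n+1$ original quotes allow $n^{-6/7}$. With error density proportional to $(\sigma^2-y^2)_+^{\alpha-1}$, $\alpha\ge1$, superhedging preserves the optimal rate exactly when $\alpha\le2$.

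*Keywords:* Superhedging, Implied risk-neutral measure, Minimax lower bounds. *JEL:* G12, C14.

## 1. Introduction

Option quotes are usually cleaned before a risk neutral distribution is extracted from them. Cassese [4] gives this step a financial meaning. Each quote is replaced by the cost of the cheapest long portfolio that dominates the option, and the CALL function is estimated by the superhedging price of a smoothed payoff. Only *efficient* quotes, those which no such portfolio undercuts, affect the result.

Efficient quotes tend to carry negative errors. Cassese points out this selection effect and sees the resulting bias in his simulations. One might respond with another payoff, another bandwidth or a selection correction. We determine how far all such improvements can go, by allowing *any* function of the efficient quotes and letting it depend on the true error law.

We work at an interior strike of a regular grid, with i.i.d. errors and a smooth, strongly convex CALL function. Our first result characterizes the error laws for which a consistent estimator exists. Laplace, logistic and Student errors are not among them. Our main result gives matching lower and upper bounds for log-concave errors, when the number $N$ of efficient strikes is large but well below $n$. The constants do not depend on the error law. For Gaussian errors the quantity playing the role of $n/\sigma^2$ is $N^5$, and $N$ grows like $(\log n)^{1/4}$. We also show that in this case, for $2<s\le3$, the implied distribution and density of [4] attain the lower bound once a smooth kernel and a suitable bandwidth are used.

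Several literatures come close to this question. The order of the number of vertices of a random convex hull goes back to Rényi and Sulanke [16]. Its limiting shape is tied to Gnedenko's law of large numbers [8], see Fresen [6]. In frontier estimation the hull is studied as one particular estimator [7], while optimal rates under irregular errors [9, 12] refer to procedures that see all the data. For a location parameter, Janssen and Reiss [11] and Marohn [14] study which extreme order statistics are asymptotically sufficient, and the threshold $\alpha=2$ already appears there. Compton and Valiant [5] nearly attain two point testing rates for log-concave location models.

Closest in technique are Reiß and Selk [15], Baldin and Reiß [3], and Last and Molchanov [13]. They treat the region outside a hull as a stopping set, mainly in boundary models where the hull is sufficient. Our Lemma 4 adapts their idea, and we use it as Hellinger processes are used in [10]. In our model the hull is generally not sufficient, and the problem is to measure what it loses. We know of no earlier minimax rates for this experiment.

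Section 2 sets up the model, section 3 states the theorems and section 4 applies them to specific laws. The Appendix contains the proofs.

## 2. Option Pricing

The strikes are $k_i=i/n$ and the ask quotes are
$$q_i=F(k_i)+\varepsilon_i,\qquad i=0,\dots,n,$$
where the errors are i.i.d. with distribution function $G$. For $x\ge0$ put
$$q^0(x)=\min\Big\{\sum_iw_iq_i:\ w_i\ge0,\ \sum_iw_i=1,\ \sum_iw_ik_i\le x\Big\}.\tag{1}$$
This is the greatest non increasing convex minorant of the quotes. With positive quotes and an unbounded underlying it is the superhedging price of the CALL with strike $x$ [4, section 3]. Unbounded errors may produce negative quotes. We then keep (1) as the definition, which limits hedges to one contract in total.

Let $Z=\{i:q^0(k_i)=q_i\}$ index the efficient strikes and let
$$\mathcal D=\big(Z,(q_i)_{i\in Z}\big).$$
An inefficient option can be replaced by a cheaper portfolio of efficient ones that pays at least as much. Hence the superhedging price of every claim is a function of $\mathcal D$. We call any measurable function of $\mathcal D$ a *superhedging estimator*.

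The estimators of [4] belong to this class. The pricing formula [4, Theorem 1] is linear in the payoff, so both the spline approach and the density approach with compact support give
$$q^h(x)=\int q^0(x+hy)\phi(y)\,dy,\tag{2}$$
where $\phi$ is a probability density on $[-1,1]$ with mean zero. The least squares projection of Aït-Sahalia and Duarte [1], which [4] identifies with $q^0$, does not belong to it. For the quotes $(3,3,1)$ the projection is $(10/3,7/3,4/3)$, while $q^0$ is $(3,2,1)$.

The following property of the selection rule is used throughout. For $z\ni0$ let $H^z$ be the function (1) built from the quotes indexed by $z$.

**Lemma 1.** *$Z=z$ if and only if $q_i=H^z(k_i)$ for $i\in z$ and $q_i>H^z(k_i)$ for $i\notin z$. In that case $q^0=H^z$.*

Fix $s>2$, $L\ge8$ and a strike $k\in(0,1)$. Put $m=\lceil s\rceil-1$ and $\eta=\min(k,1-k)/2$.

**Assumption 1.** $F$ belongs to the class $\mathcal F$ of functions on $[0,1]$ such that
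$$F\ge1/L,\qquad DF\le-1/L,\qquad D^2F\ge1/L,$$
$$|D^jF|\le L\quad(j\le m),\qquad |D^mF(x)-D^mF(y)|\le L|x-y|^{s-m}.$$

The targets are $D^rF(k)$ for $r=0,1,2$. Up to sign and discounting, these are the price, the risk neutral tail probability and the risk neutral density. We study
$$R_n(r)=\inf_T\ \sup_{F\in\mathcal F}E\big(T-D^rF(k)\big)^2,$$
where $T$ ranges over superhedging estimators and may depend on $G$, $s$ and $L$. Unless stated otherwise, positive constants $c,C$ and those implicit in $\asymp$ depend only on $s,L,k$.

## 3. Estimating the CALL function

### 3.1. Consistency

Let $a=\operatorname{ess\,inf}\varepsilon_0$. Following Gnedenko [8], call $G$ *stable* if $a>-\infty$ or
$$\lim_{y\to-\infty}G(y-t)/G(y)=0\qquad\text{for every }t>0.$$

**Theorem 1.** *Let $G$ be any fixed distribution function and let $r\in\{0,1,2\}$.*

*(i) If $G$ is stable, then $R_n(r)\to0$.*

*(ii) If $G$ is not stable, there are $F_0,F_1\in\mathcal F$ such that no sequence of superhedging estimators of $D^rF(k)$ is consistent at both.*

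*(iii) If $h\to0$, then $q^h(k)\to F(k)+a$ in probability for every $F\in\mathcal F$.*

Part (iii) is the familiar convergence of a hull to the edge of the support. We record it because centred errors that are not identically zero have $a<0$. On our grid the conclusion of [4, Theorem 3], convergence in mean square to $F$, therefore fails for every fixed law of this kind. Part (ii) shows that for some laws no correction can restore it.

### 3.2. The minimax rate

Suppose now that the errors have a log-concave density $g$. Then $G$ and $1-G$ are log-concave [2], and
$$\rho(p)=g\big(G^{-1}(p)\big)/p,\qquad0<p<1,$$
is continuous and non increasing. Define $N$, $\mathcal I$ and $b$ by
$$N^2=\rho(N/n),\qquad \mathcal I(t)=\int_0^N\min\{1,t\rho(x/n)\}^2dx,\qquad b\,\mathcal I(b^s)=1.\tag{3}$$
By monotonicity, solutions are unique. Informally, $\mathcal I(t)$ is the information about a price shift of size $t$ contained in the $N$ most underpriced quotes.

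**Assumption 2.** The errors have a log-concave density and $N_0\le N\le n^{9/10}$, where $N_0$ is a large constant depending only on $s,L,k$.

The law may vary with $n$. A fixed log-concave law is stable exactly when $\rho(0+)=\infty$, that is, when $N\to\infty$. Since $N^3\le n\sup g$, such a law satisfies Assumption 2 for all large $n$.

**Theorem 2.** *Under Assumptions 1 and 2, for $r=0,1,2$,*
$$c\,b^{2(s-r)}\le R_n(r)\le C\,b^{2(s-r)}.$$
*The expected number of efficient strikes in $[k-\eta,k+\eta]$ is of order $N$, and*
$$\tfrac12N^{-3/(s+1)}\le b\le N^{-5/(2s+1)}.\tag{4}$$

We call the law *regular* when $b\asymp N^{-5/(2s+1)}$. The exponent 5 has a simple reading: there are $N$ efficient quotes, and each locates $F$ to within about $N^{-2}$.

The upper bound is attained as follows. For $J\subset[0,1]$ and a candidate function $f$ put
$$\ell_J(f)=\sum_{k_i\in J,\ i\in Z}\log g\big(q_i-f(k_i)\big)+\sum_{k_i\in J,\ i\notin Z}\log\Big(1-G\big(q^0(k_i)-f(k_i)\big)\Big).\tag{5}$$
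This is a censored likelihood: of a discarded quote we know only that it exceeded its superhedging price. Divide $[k,k+b]$ into $2m+1$ equal intervals and keep the first, third and so on. Call these $m+1$ intervals *blocks*. Say that $f\in\mathcal F$ *passes at $t$* if
$$\ell_J(f)>\max\{\ell_J(f+t),\ell_J(f-t)\}\qquad\text{for every block }J.$$
Among the numbers $t_j=2^jb^s\le N^{-2}$, $j\ge0$, take the least at which some $f$ passes. Let $T$ be the supremum of $D^rf(k)$ over the functions passing there. If there is no such $t_j$, put $T=0$.

### 3.3. The density approach

For regular laws and $s\le3$, the derivatives can be estimated more simply, because the selection bias is nearly constant across neighbouring strikes.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $2<s\le3$. In (2) take $\phi\in C^2(\mathbb R)$ and $h=N^{-5/(2s+1)}$. Then for $r=1,2$,*
$$\sup_{F\in\mathcal F}E\big(D^rq^h(k)-D^rF(k)\big)^2\le C_\phi\,N^{-10(s-r)/(2s+1)}.$$

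This estimator uses $G$ only through $N$. For regular laws it matches the lower bound of Theorem 2. Its bandwidth is of larger order than the spacing $1/N$ of efficient strikes, whereas [4] takes a fixed multiple of the spacing $1/n$ of all strikes.

## 4. Applications

**Corollary 1.** *Let $r\in\{0,1,2\}$ and let $n$ be large.*

*(i) Gaussian errors with standard deviation $\sigma\in[1/n,1]$ are regular, with $N\asymp\sigma^{-1/2}(\log n)^{1/4}$ and*
$$R_n(r)\asymp\Big(\sigma^{5/2}(\log n)^{-5/4}\Big)^{2(s-r)/(2s+1)}.$$

*(ii) Fix $\alpha\ge1$ and $\sigma>0$, and let $g(y)\propto(\sigma^2-y^2)^{\alpha-1}$ on $(-\sigma,\sigma)$. With constants depending also on $\alpha$ and $\sigma$, we have $N\asymp n^{1/(2\alpha+1)}$ and*
$$R_n(r)\asymp\begin{cases}n^{-2(s-r)/(\alpha s+1)}&\alpha<2,\\ (n\log n)^{-2(s-r)/(2s+1)}&\alpha=2,\\ n^{-\frac5{2\alpha+1}\cdot\frac{2(s-r)}{2s+1}}&\alpha>2.\end{cases}$$
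*The law is regular when $\alpha>2$. The risk $R_n(r)$ has the order of the minimax risk based on all the quotes if and only if $\alpha\le2$.*

For comparison, local polynomials applied to all the quotes have risk $O(n^{-2(s-r)/(2s+1)})$ for any fixed centred law with finite variance [17]. Table 1 takes $s=3$, the smoothness assumed in [4, Theorem 3].

| Errors | $N$ | Price, $R_n(0)$ | Density, $R_n(2)$ | Price, all quotes |
|---|---|---|---|---|
| uniform | $n^{1/3}$ | $n^{-3/2}$ | $n^{-1/2}$ | $n^{-3/2}$ |
| $\alpha=2$ | $n^{1/5}$ | $(n\log n)^{-6/7}$ | $(n\log n)^{-2/7}$ | $(n\log n)^{-6/7}$ |
| $\alpha=3$ | $n^{1/7}$ | $n^{-30/49}$ | $n^{-10/49}$ | $O(n^{-6/7})$ |
| Gaussian | $(\log n)^{1/4}$ | $(\log n)^{-15/14}$ | $(\log n)^{-5/14}$ | $O(n^{-6/7})$ |
| Laplace | bounded | does not tend to 0 | does not tend to 0 | $O(n^{-6/7})$ |

*Table 1. Orders of mean squared errors for fixed error laws.*

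The simulations in [4] use uniform errors, for which superhedging loses nothing in rate in our model. The Gaussian loss is not an effect of negative quotes. Part (i) includes $\sigma=o\big((\log n)^{-1/2}\big)$, in which case all quotes are positive with probability tending to one.

We do not treat errors whose law varies with the strike, or price estimation under an unknown law.

## Mathematical Appendix

### Results from section 2

**Proof of Lemma 1.** Always $H^z\ge q^0$. If the stated conditions hold, $H^z$ is a non increasing convex minorant of all the quotes. Hence $H^z=q^0$ and $Z=z$.

Conversely, an optimal $w$ in (1) puts no weight outside $Z$. Otherwise we would have $q^0(x)\le\sum w_iq^0(k_i)<\sum w_iq_i$. Thus $q^0=H^Z$, and the conditions follow. ∎

### Results from section 3

Put $F_0(x)=(2-x)^2/4$. Fix a $C^\infty$ function $\psi$ with values in $[0,1]$, support in $[-1,1]$, and $D^r\psi(0)\ne0$ for $r=0,1,2$. For a small constant $\kappa\le1$, the function
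$$\psi_w(x)=\kappa w^s\psi\big((x-k)/w\big)$$
satisfies $F_0+\psi_w\in\mathcal F$ for all $w\le\eta$.

**Proof of Theorem 1.** For $0<t<x\le1$ and $n\ge1/t$, convexity and monotonicity give
$$F(x)+\min_i\varepsilon_i\le q^0(x)\le F(x)+Lt+\min\{\varepsilon_i:x-t\le k_i\le x\}.\tag{6}$$

(i) Let $u_n=\inf\{y:G(y)\ge1/n\}$. For every $t>0$ we have $nG(u_n-t)\to0$ and $nG(u_n+t)\to\infty$. If $a>-\infty$, this follows from $u_n\downarrow a$. Otherwise it follows from stability and $G(u_n-t/2)<1/n\le G(u_n)$.

By (6), $q^0(x)-u_n\to F(x)$ in probability for each $x\in(0,1]$, uniformly over $\mathcal F$. Take the $r$-th difference quotient of $q^0-u_n$ at $k$ with a fixed small step $t$, and truncate it to $[-L,L]$. This gives $\limsup_n R_n(r)\le Ct^{2\min(1,s-2)}$. Now let $t\to0$.

(ii) There are $t,c'>0$ and $y_j\to-\infty$ with $G(y_j-t)\ge c'G(y_j)>0$. Put $n=\lceil1/G(y_j)\rceil$, $w=\min(\eta,t/3)$ and $F_1=F_0+\psi_w$. Let $B$ be the event that

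- $\varepsilon_l\le y_j-t$ for some $k_l\in[k-2w,k-w)$, and
- $\varepsilon_i>y_j$ for all $k_i\in[k-w,k+w]$.

Since $1\le nG(y_j)\le2$, we have $\liminf_jP(B)\ge(1-e^{-c'w})e^{-4w}>0$.

Consider the quotes generated by $F_0$. On $B$, for $k_i\in[k-w,k+w]$,
$$q_i>F_0(k_l)-3w+y_j\ge q_l\ge q^0(k_i).$$
Passing to $F_1$ with the same errors therefore raises only inefficient quotes. By Lemma 1, $\mathcal D$ is unchanged on $B$. Since $D^rF_0(k)\ne D^rF_1(k)$, no estimator is consistent at both.

(iii) For $h\le t\le\eta/2$ we have $q^0(k+t)\le q^h(k)\le q^0(k-t)$. Apply (6) at $k\pm t$. Both minima tend to $a$ in probability, and $t$ is arbitrary. ∎

From now on Assumptions 1 and 2 hold. Take $g=0$ outside $\{0<G<1\}$. The hazard rate $\lambda=g/(1-G)$ is non decreasing on $\{G<1\}$. Put $\Lambda=-\log(1-G)$, $u=G^{-1}(N/n)$ and $\delta=b^s$, and let $\mu$ be the median.

Monotonicity of $\lambda$ gives
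$$p\rho(p)\le2p'\rho(p')\qquad(p\le p'\le1/2).\tag{7}$$
Concavity of $\log G$, whose slope at $u$ is $N^2$, gives for $t\ge0$
$$G(y-t)\le e^{-N^2t}G(y)\quad(y\le u),\qquad G(y+t)\le e^{N^2t}\max\{G(y),N/n\}\quad(y\in\mathbb R).\tag{8}$$

**Lemma 2.** *The bounds (4) hold, $\delta\le N^{-2}$, and $b\,\mathcal I(t)\ge t/(4\delta)$ for $\delta\le t\le N^{-2}$.*

*Proof.* On $(0,N)$ we have $\rho(x/n)\ge N^2$, so $\mathcal I(t)\ge t^2N^5$ for $t\le N^{-2}$. Taking $t=N^{-5s/(2s+1)}$ gives the upper bound in (4), and then $\delta\le N^{-2}$.

Fix $t\in[\delta,N^{-2}]$ and let $x_*=\sup\{x\le N:t\rho(x/n)>1\}$, with $\sup\emptyset=0$. On $(x_*,N)$ the integrand of $\mathcal I(\delta)$ is $(\delta/t)^2$ times that of $\mathcal I(t)$.

If $x_*>0$, then $t\rho(x_*/n)=1$, and the interval $(0,x_*)$ contributes $x_*$ to $\mathcal I(t)$. By (7) it contributes to $\mathcal I(\delta)$ at most
$$\int_0^\infty\min\{1,2\delta x_*/(tx)\}^2dx=4\delta x_*/t.$$
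Hence $1/b=\mathcal I(\delta)\le(4\delta/t)\,\mathcal I(t)$. At $t=N^{-2}$ we have $\mathcal I(t)=N$, so $b^{s+1}\ge N^{-3}/4$. This gives the lower bound in (4). ∎

Thus $Nb$, $N^{-2}/\delta$ and $n/N$ are each at least a constant times a positive power of $N$. Call a probability *negligible* if it is at most $CN^{-2s}$. Since $b\ge1/N$, a negligible probability is at most $Cb^{2(s-r)}$.

Define
$$\Delta_t(y)=1-\frac{\lambda(y-t)}{\lambda(y)}\in[0,1],\qquad d_t(v)=\int_{-\infty}^v\Delta_t^2\,d\Lambda.$$
The function $d_t(v)$ is non decreasing in both $t$ and $v$.

**Lemma 3.** *If $v\le\mu$ and $x=nG(v)/N$, then*
$$\tfrac1{16}\min(1,x)\,\mathcal I(t)\le n\,d_t(v)\le32\max(1,x)\,\mathcal I(t).$$

*Proof.* For $y\le\mu$ with $G(y)>0$, write $Q=G(y-t)/G(y)$ and $\rho=\rho(G(y))$.

Monotonicity of $g/G$ gives $g(y-t)/g(y)\ge Q$. Monotonicity of $p(1-p)$ on $[0,1/2]$ gives $(1-G(y))/(1-G(y-t))\ge Q$. Hence $\Delta_t\le1-Q^2\le2(1-Q)$. Moreover
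$$G(y)-G(y-t)\le t\lambda(y)\le2tg(y),$$
so $\Delta_t\le\min(1,4t\rho)$.

In the other direction, $\int_{-\infty}^y\Delta_t\,d\Lambda=\Lambda(y)-\Lambda(y-t)$. Hardy's inequality $\int_0^A(x^{-1}\int_0^xf)^2dx\le4\int_0^Af^2$, applied in the variable $\Lambda$, yields
$$\int_{-\infty}^v\Big(1-\frac{\Lambda(y-t)}{\Lambda(y)}\Big)^2d\Lambda(y)\le4d_t(v).$$
Since $-\log(1-p)$ is convex and $\log G$ is concave, $\Lambda(y-t)/\Lambda(y)\le Q\le e^{-t\rho}$. Also $1-e^{-t\rho}\ge\frac12\min(1,t\rho)$.

Below the median, $dG\le d\Lambda\le2\,dG$. So $d_t(v)$ lies between $1/16$ and $32$ times
$$\int_0^{G(v)}\min\{1,t\rho(p)\}^2dp.$$
This integral is concave and increasing in its upper limit, and equals $\mathcal I(t)/n$ at $N/n$. The claim follows. ∎

Write $e_i=q^0(k_i)-F(k_i)$. Then $e_i\le\varepsilon_i$, with equality exactly when $i\in Z$.

**Lemma 4.** *With respect to a $\sigma$-finite measure not depending on $F$ or $G$, the variable $\mathcal D$ has density*
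$$e^{\ell_{[0,1]}(F)}=\prod_{i\in Z}\lambda(e_i)\exp\Big\{-\sum_{i=0}^n\Lambda(e_i)\Big\}.$$
*For any measurable functions $\gamma_i:\mathbb R\to[0,\infty)$,*
$$W=\prod_{i\in Z}\gamma_i(e_i)\exp\Big\{-\sum_{i=0}^n\int_{-\infty}^{e_i}(\gamma_i-1)\,d\Lambda\Big\}\qquad\text{satisfies}\qquad EW\le1.$$

*Proof.* For each $z\ni0$, take Lebesgue measure on the set of $(q_i)_{i\in z}$ with $q_i=H^z(k_i)$ for all $i\in z$. By Lemma 1, integrating out the other quotes gives the factors $1-G(H^z(k_i)-F(k_i))$. This proves the density formula. The same computation applies to independent errors with different densities.

If the $\gamma_i$ are bounded away from $0$ and $\infty$, each $\gamma_i\lambda$ is the hazard rate of a probability law. Then $W$ is a ratio of two densities of $\mathcal D$, and $EW=1$. The general case follows by truncation and Fatou's lemma, since $\Lambda(e_i)\le\Lambda(\varepsilon_i)<\infty$ a.s. ∎

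For $|k_i-k|\le\eta$, let $\varepsilon_i^-$ and $\varepsilon_i^+$ be the least errors at strikes in $[k_i-2/N,k_i-1/N]$ and $[k_i+1/N,k_i+2/N]$ respectively. Each is a minimum of at least $n/(2N)$ errors. Put
$$\zeta_i=\max(\varepsilon_i^-,\varepsilon_i^+)+\frac{2L}{N^2},\qquad\xi_i=\min_{0\le j\le n}\Big\{\varepsilon_j+\frac{(k_j-k_i)^2}{4L}\Big\}.$$
The chord between the two minimizing quotes gives $e_i\le\zeta_i$. The tangent to $F$ at $k_i$, shifted by $\xi_i$, is decreasing and lies below every quote. Thus
$$\xi_i\le e_i\le\zeta_i.$$

**Lemma 5.** *For strikes in $[k-\eta,k+\eta]$ the following hold.*

*(a) $E\,G(\zeta_i+N^{-2})\le CN/n$. Outside an event of negligible probability, $\zeta_i+N^{-2}\le\mu$ for all these strikes.*

*(b) For $x\ge0$, $P\big(N^2(\zeta_i-u)>2L+x\big)\le2e^{-x/2}$ and $P\big(N^2(u-\xi_i)>x\big)\le Ce^{-x}$.*

*(c) There is a constant $c_0\in(0,1]$ such that, outside an event of negligible probability, each block $J$ contains at least $n|J|/2$ strikes with $G(e_i)\ge c_0N/n$.*

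*(d) $P(i\in Z)\asymp N/n$.*

*Proof.* (a) By (8),
$$G(\zeta_i+N^{-2})\le e^{2L+1}\max\{G(\varepsilon_i^-),G(\varepsilon_i^+),N/n\}.$$
Each $G(\varepsilon_i^\pm)$ is a minimum of at least $n/(2N)$ uniform variables. This gives the bound on the mean. It also bounds the probability of the exceptional event by $Cne^{-cn/N}\le Cne^{-cn^{1/10}}$.

(b) To the right of $u$ the hazard rate is at least $g(u)=N^3/n$. Hence $1-G(u+xN^{-2})\le e^{-xN/n}$, which gives the first bound. For $v\le u$, (8) gives
$$P(\xi_i<v)\le G(v)\sum_je^{-N^2(k_j-k_i)^2/(4L)}\le C\frac nN\,G(v).\tag{9}$$
Take $v=u-xN^{-2}$ and use (8) again.

(c) Let $v=G^{-1}(c_0N/n)$ and $\tau_j=N\sqrt{4L(v-\varepsilon_j)^+}$. The $\tau_j$ are independent, and (8) gives
$$P(\tau_j>x)\le c_0(N/n)e^{-x^2/(4L)}\qquad(x\ge0).$$
We have $\xi_i<v$ exactly when $N|k_i-k_j|<\tau_j$ for some $j$.

Except with probability $2Ne^{-N^2|J|^2/(4L)}$, every $\tau_j$ is at most $N|J|$. In that case the number of $k_i\in J$ with $\xi_i<v$ is at most $(n/N)\sum X_j$, where $X_j=(2\tau_j+1)\mathbf 1_{\{\tau_j>0\}}$. The sum runs over the at most $4n|J|$ strikes within distance $|J|$ of $J$.

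The tail bound gives $Ee^{X_j}\le1+Cc_0N/n$. For small $c_0$, therefore,
$$P\Big(\sum X_j>N|J|/4\Big)\le e^{(4Cc_0-1/4)N|J|}\le e^{-N|J|/8}.$$
Both exceptional probabilities are negligible. Outside these events at most $n|J|/4$ strikes of $J$ have $\xi_i<v$, and $J$ contains at least $3n|J|/4$ strikes.

(d) If $i\in Z$, then $\varepsilon_i\le\zeta_i$, and $\zeta_i$ is independent of $\varepsilon_i$. So (a) gives the upper bound.

Conversely, take $v$ as in (c). Suppose $\varepsilon_i\le v$ and every term with $j\ne i$ in the definition of $\xi_i$ is at least $v$. Then $\xi_i=\varepsilon_i$, so $i\in Z$. These two events are independent. The first has probability $c_0N/n$, and by (9) the second has probability at least $1/2$ for small $c_0$. ∎

**Proof of Theorem 2.** Lemmas 2 and 5(d) give the last two claims.

*Lower bound.* Let $F_1=F_0+\psi_b$ and $\theta_i=\psi_b(k_i)\in[0,\delta]$. At most $3nb$ of the $\theta_i$ are positive. Let $p_0,p_1$ be the densities of $\mathcal D$ under $F_0,F_1$. We work under $F_1$, on the event $B$ that $\zeta_i+N^{-2}\le\mu$ for all the strikes in Lemma 5.

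In Lemma 4 take $\gamma_i(y)=\lambda(y)/\lambda(y+\theta_i)$ when $G(y)>0$ and $y+\theta_i\le\mu$, and $\gamma_i(y)=1$ otherwise. On $B$, with sums and products restricted to $\theta_i>0$,
$$\frac{p_0}{p_1}=\prod_{i\in Z}\frac{\lambda(e_i+\theta_i)}{\lambda(e_i)}\exp\Big\{-\sum_i\int_{-\infty}^{e_i}\big(\lambda(y+\theta_i)-\lambda(y)\big)dy\Big\}.$$
Multiplying by $W$ cancels the product. With $\tilde\lambda=\lambda(\cdot+\theta_i)$, the integrand becomes $\tilde\lambda-2\lambda+\lambda^2/\tilde\lambda=(1-\lambda/\tilde\lambda)^2\tilde\lambda$. Hence
$$\frac{p_0}{p_1}\,W=e^{-S},\qquad S=\sum_id_{\theta_i}(e_i+\theta_i).$$
By Lemmas 3 and 5(a),
$$E(S\mathbf 1_B)\le3nb\cdot C\,\mathcal I(\delta)/n=C'.$$

By Markov's inequality, with probability at least $1/4$ the event $B$ holds, $W\le4$ and $S\le4C'$. On that event $p_0/p_1\ge e^{-4C'}/4$. It follows that $\int\min(p_0,p_1)\ge c$. Le Cam's two point argument now gives, for every $T$,
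$$\sum_{j=0,1}E_{F_j}\big(T-D^rF_j(k)\big)^2\ge\tfrac12\big(D^r\psi_b(k)\big)^2\int\min(p_0,p_1)\ge c\,b^{2(s-r)}.$$

*Upper bound.* The estimator $T$ of section 3.2 is defined through projections of Borel sets, so it is universally measurable. The laws of $\mathcal D$ are dominated, so $T$ has a Borel version.

Each term of (5) is concave in $f(k_i)$. Consequently a function that passes at $t$ also passes at every larger value.

Suppose that $f$ and $F$ both pass at some $t\ge\delta$. If $f\ge F+t$ throughout a block $J$, concavity of each term gives
$$\ell_J(f-t)+\ell_J(F+t)\ge\ell_J(f)+\ell_J(F),$$
which contradicts passing. The same holds with $f$ and $F$ exchanged. By continuity, each block contains a point at which $|f-F|<t$.

The Taylor polynomial of $f-F$ at $k$, of degree $m$, is therefore bounded by $t+2L\delta$ at $m+1$ points of $[k,k+b]$. These points are separated by at least $b/(2m+1)$. Lagrange interpolation gives $|D^r(f-F)(k)|\le Ctb^{-r}$. We conclude that
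$$F\text{ passes at }t_j\quad\Longrightarrow\quad|T-D^rF(k)|\le C2^jb^{s-r}.\tag{10}$$

It remains to show that $F$ is likely to pass. Let $B'$ be the event on which the conclusions of Lemma 5(a) and (c) hold. Fix a block $J$, a number $t\in[\delta,N^{-2}]$ and $\theta=\pm t$. In Lemma 4 take
$$\gamma_i(y)=\sqrt{\lambda(y-\theta)/\lambda(y)}$$
when $k_i\in J$, $G(y)>0$ and $y+t\le\mu$, and $\gamma_i(y)=1$ otherwise. On $B'$,
$$W=\exp\Big\{\tfrac12\big(\ell_J(F+\theta)-\ell_J(F)\big)+\tfrac12\sum_{k_i\in J}\int_{-\infty}^{e_i}\big(\sqrt{\lambda(y-\theta)}-\sqrt{\lambda(y)}\big)^2dy\Big\}.$$
Since $1-\sqrt{1-\Delta_t}\ge\Delta_t/2$, each integral is at least $d_t(e_i)/4$. For $\theta=-t$, first shift the variable of integration by $t$. By Lemmas 5(c), 3 and 2,
$$\sum_{k_i\in J}d_t(e_i)\ge c\,b\,\mathcal I(t)\ge c\,t/(4\delta).$$
Thus on $B'$ the inequality $\ell_J(F+\theta)\ge\ell_J(F)$ forces $W\ge e^{ct/\delta}$, for a new constant $c$. Markov's inequality and a union over blocks and signs give
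$$P\big(B',\ F\text{ does not pass at }t_j\big)\le Ce^{-c2^j}.$$

For the largest admissible $j$ we have $2^j\ge N^{-2}/(2\delta)$, so this probability is negligible. The error never exceeds $2L$. By (10),
$$E\big(T-D^rF(k)\big)^2\le Cb^{2(s-r)}\Big(1+\sum_{j\ge0}4^je^{-c2^j}\Big)+CN^{-2s}\le Cb^{2(s-r)}.\qquad∎$$

**Proof of Theorem 3.** Constants may now depend on $\phi$. We have
$$D^rq^h(k)=\int D^rF(k+hy)\phi(y)\,dy+(-h)^{-r}\int(q^0-F)(k+hy)\,D^r\phi(y)\,dy.$$
Since $\phi$ has mean zero and $s-r\le2$, the first term is $D^rF(k)+O(h^{s-r})$.

In the second term, replace $q^0-F$ by the linear interpolant of the $e_i$. The error is at most $Ln^{-2}\le LN^{-20/9}\le Lh^s$. The integral becomes $\sum\omega_ie_i$, where
$$\sum\omega_i=0,\qquad|\omega_i|\le C/(nh),\qquad\omega_i=0\ \text{ if }|k_i-k|>2h.$$
It suffices to prove that $E(\sum\omega_ie_i)^2\le Ch^{2s}$.

*Localization.* For $2/N\le w\le\eta$, take the greatest convex minorant of the quotes with $|k_j-k_i|\le w$. Let $e_i^w$ be its value at $k_i$, minus $F(k_i)$. Then $\xi_i\le e_i\le e_i^w\le\zeta_i$. Put $V_i=N^2(\zeta_i-\xi_i)$. We claim that $e_i^w=e_i$ whenever $V_i\le Nw/(8L)$.

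Write a supporting line of the local minorant at $k_i$ as the tangent to $F$ plus $e_i^w+\beta(x-k_i)$. Evaluating it at the two strikes that define $\zeta_i$ gives
$$|\beta|\le V_i/N\le w/(8L).$$
In particular the line is non increasing. If $x=|k_j-k_i|>w$, then
$$e_i^w+|\beta|x\le\xi_i+\frac{2V_ix}N\le\xi_i+\frac{x^2}{4L}\le\varepsilon_j+\frac{x^2}{2L}.$$
Since $D^2F\ge1/L$, the line lies below all the quotes, which proves the claim. Lemma 5(b) now gives, in $L^2$ norm,
$$\|e_i-u\|+\|e_i^w-u\|\le CN^{-2},\qquad\|e_i-e_i^w\|\le CN^{-2}e^{-cNw}.\tag{11}$$

*Variance.* If $|k_i-k_j|\ge6/N$ and $w=|k_i-k_j|/3$, then $e_i^w$ and $e_j^w$ are independent. By (11), $|\operatorname{Cov}(e_i,e_j)|\le CN^{-4}e^{-cN|k_i-k_j|}$ for all the relevant pairs. Therefore
$$\operatorname{Var}\Big(\sum\omega_ie_i\Big)\le C(nh)^{-2}\cdot nh\cdot\frac nN\cdot N^{-4}=\frac C{N^5h}=Ch^{2s}.$$

*Mean.* Put $\Theta_i(x)=F(k_i+x)-F(k_i)-xDF(k_i)$. Then $e_i^h$ is the value at $0$ of the greatest convex minorant of the points
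$$\big(l/n,\ \varepsilon_{i+l}+\Theta_i(l/n)\big),\qquad|l|\le nh.$$
For $|k_i-k_j|\le4h$ and $|x|\le h$, the Hölder condition on $D^2F$ gives $|\Theta_i(x)-\Theta_j(x)|\le Ch^s$. The minorant is 1-Lipschitz in the ordinates and the errors are i.i.d. Hence $|Ee_i^h-Ee_j^h|\le Ch^s$.

Since $Nh$ is a positive power of $N$, (11) gives the same bound for $|Ee_i-Ee_j|$. As $\sum\omega_i=0$, we obtain $|E\sum\omega_ie_i|\le Ch^s$. ∎

### Results from section 4

**Proof of Corollary 1.** (i) The bounds on Mills' ratio give $\rho(p)\asymp\sigma^{-1}\sqrt{\log(1/p)}$ for $p\le1/2$. Hence $1\le N\le n^{2/3}$ and $N^2\asymp\sigma^{-1}\sqrt{\log n}$. For $t\le N^{-2}$,
$$t^2N^5\le\mathcal I(t)\le Ct^2\sigma^{-2}\int_0^N\log(n/x)\,dx\le Ct^2N^5.$$
Thus $b\asymp N^{-5/(2s+1)}$, and Theorem 2 applies.

(ii) Here $\rho(p)\asymp p^{-1/\alpha}$ for $p\le1/2$, so $N^{2\alpha+1}\asymp n$. For $t\le N^{-2}$, integration in (3) gives
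$$\mathcal I(t)\asymp\begin{cases}nt^\alpha&\alpha<2,\\ nt^2\log\big(e/(tN^2)\big)&\alpha=2,\\ t^2N^5&\alpha>2.\end{cases}$$
By (4), the logarithm is of order $\log n$ at $t=\delta$. Solving for $b$ gives the stated rates.

For $\alpha>2$, the local polynomial rate quoted in section 4 is strictly faster.

For $\alpha\le2$, consider the squared Hellinger distance between $g$ and its shift by a small $t$. The points within $2t$ of an endpoint contribute $O(t^\alpha)$. Elsewhere $|D\sqrt g|^2\le Cy^{\alpha-3}$, where $y$ is the distance to the nearest endpoint. The total is $O(t^\alpha)$ for $\alpha<2$ and $O(t^2\log(1/t))$ for $\alpha=2$.

Under $F_0$ and $F_0+\psi_b$, at most $3nb$ quotes have different laws, and each squared distance is $O(1/(nb))$. The Hellinger affinity of the two laws of the full sample is therefore bounded away from zero. The two point argument gives the lower bound $cb^{2(s-r)}$ for estimators using all the quotes, and Theorem 2 shows that it is attained. ∎

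## References

[1] Y. Aït-Sahalia, J. Duarte (2003), *Nonparametric Option Pricing under Shape Restrictions*, J. Econometrics **116**, 9–47.

[2] M. Bagnoli, T. Bergstrom (2005), *Log-Concave Probability and Its Applications*, Econ. Theory **26**, 445–469.

[3] N. Baldin, M. Reiß (2016), *Unbiased Estimation of the Volume of a Convex Body*, Stochastic Process. Appl. **126**, 3716–3732.

[4] G. Cassese (2015), *Non Parametric Estimates of Option Prices Using Superhedging*, arXiv:1502.03978. All our references are to this preprint. A related later article appeared in Int. J. Theor. Appl. Finance **22**(7), 2019.

[5] S. Compton, G. Valiant (2025), *Attainability of Two-Point Testing Rates for Finite-Sample Location Estimation*, arXiv:2502.05730.

[6] D. Fresen (2013), *A Multivariate Gnedenko Law of Large Numbers*, Ann. Probab. **41**, 3051–3080.

[7] I. Gijbels, E. Mammen, B. U. Park, L. Simar (1999), *On Estimation of Monotone and Concave Frontier Functions*, J. Amer. Statist. Assoc. **94**, 220–228.

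[8] B. Gnedenko (1943), *Sur la distribution limite du terme maximum d'une série aléatoire*, Ann. of Math. **44**, 423–453.

[9] P. Hall, I. Van Keilegom (2009), *Nonparametric "Regression" when Errors Are Positioned at End-Points*, Bernoulli **15**, 614–633.

[10] J. Jacod, A. N. Shiryaev (2003), *Limit Theorems for Stochastic Processes*, 2nd ed., Springer, Berlin.

[11] A. Janssen, R.-D. Reiss (1988), *Comparison of Location Models of Weibull Type Samples and Extreme Value Processes*, Probab. Theory Related Fields **78**, 273–292.

[12] M. Jirak, A. Meister, M. Reiß (2014), *Adaptive Function Estimation in Nonparametric Regression with One-Sided Errors*, Ann. Statist. **42**, 1970–2002.

[13] G. Last, I. Molchanov (2022), *Poisson Hulls*, arXiv:2212.02150.

[14] F. Marohn (1994), *Asymptotic Sufficiency of Order Statistics for Almost Regular Weibull Type Densities*, Statist. Decisions **12**, 385–393.

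[15] M. Reiß, L. Selk (2017), *Efficient Estimation of Functionals in Nonparametric Boundary Models*, Bernoulli **23**, 1022–1055.

[16] A. Rényi, R. Sulanke (1963), *Über die konvexe Hülle von n zufällig gewählten Punkten*, Z. Wahrsch. Verw. Gebiete **2**, 75–84.

[17] C. J. Stone (1980), *Optimal Rates of Convergence for Nonparametric Estimators*, Ann. Statist. **8**, 1348–1360.
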